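# RWDDA: Convergence from a Single Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk distributed dual averaging (RWDDA) minimizes a non-smooth convex objective over an arbitrary connected network. Mu, Kadav, Kruus, Goldfarb and Min proved its $O(1/\sqrt T)$ rate by comparing it with a virtual centralized run. We give a self-contained proof in two short lemmas, which needs no virtual iterates, no centralized regret lemma and no Markov chain estimate.

The step size and the dependence on every parameter are unchanged. The original theorem prints the numerical constant $2$, but its proof yields $15/4$. Ours yields $3$ on every network. A separate refinement reaches $2$ on every network with at least $144$ nodes. On smaller networks we do not in general obtain the printed constant at the printed step size.

## 1 Introduction

When training data stays on the devices that collect it, a model must be learned through messages between neighbors. In RWDDA [1], each node averages the dual vectors around it, adds a degree-scaled subgradient, and projects. The main theorem of [1] states that, for an explicit step size, the running average at every node $i$ satisfies

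$$\bar f(\hat x_i(T))-\bar f(x^\star)\le \frac{\kappa\,LR}{\sqrt{nT(1-\sigma_2(P))}\;\pi_{\min}^{3/4}} .\tag{1.1}$$

The notation is defined in Sections 2 and 3.

The existing proof is indirect. It averages the dual vectors over the network and projects the average to obtain a virtual iterate. It then quotes a centralized regret bound for that iterate, corrects for subgradients having been taken elsewhere, and controls the corrections with a quoted mixing bound.

We work only with the points that the nodes compute. Each node minimizes a quadratic model, and one round of RWDDA averages neighboring models and adds a linear term. As a result, the degree-weighted sum of the models' minimum values telescopes. This takes the place of the virtual iterate, the centralized regret bound and the subgradient correction.

The constant $\kappa$ needs a comment. Theorem 1 of [1] prints $\kappa=2$. However, at the stated step size, the two terms in the last inequality of its proof, (6.21), contribute $7/4$ and $2$. That proof therefore gives $\kappa=15/4$, and rescaling the step size cannot bring it below $\sqrt{14}$. At the same step size we prove:

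1. $\kappa=3$ on every network (Theorem 1). This is the simple proof, and it gives a stronger bound than the one derived in [1].
2. $\kappa=2$ whenever $\pi_{\min}\le 1/144$, and hence on all but finitely many networks (Theorem 2).

## 2 Background

### 2.1 Problem Statement

The nodes $1,\dots,n$ of a connected undirected graph solve

$$\min_{x\in\mathcal X}\ \bar f(x):=\frac1n\sum_{j=1}^n f_j(x).\tag{2.1}$$

The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and contains the starting point $0$. Each $f_j$ is convex and $L$-Lipschitz on $\mathcal X$. As in the proof in [1], the subgradients used have norm at most $L$. We write $\mathcal P_{\mathcal X}$ for the Euclidean projection, which is non-expansive.

### 2.2 Related Work

Dual averaging, and the use of a model's optimal value as a potential, are due to Nesterov [2]. Duchi, Agarwal and Wainwright [3] introduced the distributed method and its analysis through a virtual iterate. The proof in [1] adapts that analysis to non-regular graphs, and recent work still follows the same route [4]. Even with the mixing bound replaced by a contraction estimate, this route has three parts: a centralized regret bound, a perturbation argument and a disagreement bound. Our Lemma 1 does the work of the first two in one computation.

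Summing a potential over the nodes is familiar for primal methods [5], [6, Section 2.3]. The closest precedent we know for our key step is Lemma 2 of Yu, Açıkmeşe and Mesbahi [7]. In analyzing a multiplier method, they show that mirror averaging decreases a sum of Bregman divergences by a sum of edge terms. We apply an inequality of this kind to the dual averaging models, and let the edge terms pay for the subgradient step.

The contraction in Lemma 2 is standard; see [8, Lemma 11]. Section 5 borrows two further ideas: keeping the increments of the regularizer [9], and building the comparison point from the iterates [10, 11].

## 3 RWDDA in the degree-weighted norm

### 3.1 RWDDA algorithm

Write $k\sim j$ if $k=j$ or $k$ is adjacent to $j$. Let $m_j$ be the number of such $k$, and put

$$m=\min_j m_j,\qquad \beta=\sum_j m_j,\qquad \pi_{\min}=\frac m\beta\le\frac1n .$$

Given positive non-increasing step sizes $\alpha(t)$, RWDDA starts from $x_j(0)=z_j(0)=0$. For $t\ge0$ it takes $g_j(t)\in\partial f_j(x_j(t))$ and sets

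$$z_j(t+1)=\frac1{m_j}\Big(\sum_{k\sim j}z_k(t)+g_j(t)\Big),\qquad x_j(t+1)=\mathcal P_{\mathcal X}[-\alpha(t)z_j(t+1)].\tag{3.1}$$

Node $i$ outputs $\hat x_i(T)=\frac1T\sum_{t=1}^Tx_i(t)$. We put $a_0=\alpha(0)$ and $a_t=\alpha(t-1)$ for $t\ge1$, so that $x_j(t)=\mathcal P_{\mathcal X}[-a_tz_j(t)]$ for all $t\ge0$.

### 3.2 The averaging operator

For arrays $v=(v_1,\dots,v_n)$ of vectors, define

$$(Pv)_j=\frac1{m_j}\sum_{k\sim j}v_k,\qquad \langle v,w\rangle_M=\sum_jm_j\langle v_j,w_j\rangle .$$

With $\sum_{j\sim k}$ running over ordered pairs, $\langle v,Pw\rangle_M=\sum_{j\sim k}\langle v_j,w_k\rangle$. Thus $P$ is self-adjoint, and

$$\langle v,(I\pm P)v\rangle_M=\frac12\sum_{j\sim k}\|v_j\pm v_k\|^2 .$$

Since $j\sim j$ and the graph is connected, the eigenvalues lie in $(-1,1]$, and only constant arrays have eigenvalue $1$. Let $\sigma_2(P)$ be the largest modulus of the other eigenvalues (zero if $n=1$), and let $\gamma=1-\sigma_2(P)\in(0,1]$. Write $v^\perp$ for the component of $v$ orthogonal to the constant arrays. Then

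$$\|(Pv)^\perp\|_M\le(1-\gamma)\|v^\perp\|_M,\qquad \sum_{j\sim k}\|v_j+v_k\|^2\ge2\gamma\|v\|_M^2 .\tag{3.2}$$

### 3.3 Conventions

Four points in the statement of [1] need interpretation.

- **The objective.** The proof in [1] uses the average (2.1), although the problem is introduced as a sum. For the sum, (1.1) is false. On the complete graph with $f_j(x)=L|x-R|$ and $T=1$, the left side is at least $\frac34nLR$ and the right side is $\kappa n^{1/4}LR$.
- **The singular value.** Our $\sigma_2(P)$ is the second singular value of the matrix $P$ in the weighted norm. It is the quantity in the mixing bound [12, Proposition 3] that [1] invokes. On regular graphs it equals the unweighted singular value, which on other graphs can exceed $1$.
- **The normalizer.** We take $\beta=\sum_j m_j$, which is forced by the requirement in [1] that the weights $m_j/\beta$ sum to one.
- **The first step.** The formula $\alpha(t)=c/\sqrt t$ leaves $\alpha(0)$ undefined. We take $\alpha(0)=c$.

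## 4 Convergence Analysis

Throughout, let

$$F(t)=\frac1n\sum_jf_j(x_j(t)),\qquad H=\frac{L^2}{\gamma m},\qquad \delta_t=\frac1{2a_t}-\frac1{2a_{t-1}}\ge0 .$$

The first lemma bounds the loss of the nodes at their own iterates. Its last term is needed only in Section 5.

**Lemma 1.** *For every $u\in\mathcal X$,*

$$\sum_{t=0}^T\big(F(t)-\bar f(u)\big)\le\frac{\beta\|u\|^2}{2n\alpha(T)}+H\sum_{t=0}^Ta_t-\frac1n\sum_{t=1}^{T+1}\delta_t\|x(t)\|_M^2 .$$

*Proof.* The point $x_j(t)$ minimizes over $\mathcal X$ the model

$$Q_j^t(x)=\langle z_j(t),x-u\rangle+\frac{\|x\|^2}{2a_t}.$$

In the expansion of $Q_j^t$ about this minimizer, the linear term is non-negative on $\mathcal X$. Hence

$$Q_j^t(x)\ge Q_j^t(x_j(t))+\frac{\|x-x_j(t)\|^2}{2a_t}\qquad(x\in\mathcal X).\tag{4.1}$$

The potential $V(t)=\sum_jm_jQ_j^t(x_j(t))$ satisfies

$$V(0)=0,\qquad V(T+1)\le\sum_jm_jQ_j^{T+1}(u)=\frac{\beta\|u\|^2}{2\alpha(T)}.$$

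Fix $t$, and abbreviate $x_j=x_j(t)$, $x_j^+=x_j(t+1)$ and $g_j=g_j(t)$. The update (3.1) says that

$$m_jQ_j^{t+1}(x)=\sum_{k\sim j}Q_k^t(x)+\langle g_j,x-u\rangle+\delta_{t+1}m_j\|x\|^2 .$$

Put $x=x_j^+$, apply (4.1) to each $Q_k^t$, and sum over $j$. Each $k$ occurs $m_k$ times, so

$$V(t+1)-V(t)-\delta_{t+1}\|x^+\|_M^2\ \ge\ \sum_j\langle g_j,x_j^+-u\rangle+\frac1{2a_t}\sum_{j\sim k}\|x_j^+-x_k\|^2 .\tag{4.2}$$

Let $h_j=x_j^+-x_j$. Since $h_j+h_k=(x_j^+-x_k)+(x_k^+-x_j)$, inequality (3.2) gives

$$\sum_{j\sim k}\|x_j^+-x_k\|^2\ge\frac14\sum_{j\sim k}\|h_j+h_k\|^2\ge\frac{\gamma m}2\sum_j\|h_j\|^2 .$$

The right side of (4.2) is therefore at least

$$\sum_j\langle g_j,x_j-u\rangle+\sum_j\Big(\langle g_j,h_j\rangle+\frac{\gamma m}{4a_t}\|h_j\|^2\Big)\ \ge\ n\big(F(t)-\bar f(u)\big)-nHa_t ,$$

by the subgradient inequality and completing the square. Sum over $t=0,\dots,T$ and divide by $n$. □

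The second lemma passes to the iterate of a single node.

**Lemma 2.** *For all $t$ and $i$,*

$$\|z(t)^\perp\|_M\le\frac L\gamma\sqrt{\frac nm}\qquad\text{and}\qquad \bar f(x_i(t))\le F(t)+\sqrt{n-1}\,Ha_t .$$

*Proof.* The array $(g_j(t)/m_j)_j$ has $M$-norm at most $L\sqrt{n/m}$. By (3.1) and (3.2),

$$\|z(t+1)^\perp\|_M\le(1-\gamma)\|z(t)^\perp\|_M+L\sqrt{n/m},$$

and the first claim follows by induction.

Thus $e=z(t)^\perp$ satisfies $\sum_j\|e_j\|^2\le nL^2/(\gamma m)^2$. Non-expansiveness gives $\|x_i(t)-x_j(t)\|\le a_t\|e_i-e_j\|$. By Lipschitz continuity and Cauchy–Schwarz,

$$\bar f(x_i(t))-F(t)\le\frac{La_t}n\sum_{j\ne i}\big(\|e_i\|+\|e_j\|\big)\le\frac{La_t}n\sqrt{n(n-1)}\,\frac{\sqrt n\,L}{\gamma m}=\sqrt{n-1}\,Ha_t .\qquad\square$$

Adding the two lemmas gives the convergence theorem.

**Theorem 1.** *Let $R>0$, and run RWDDA with $\alpha(0)=c$ and $\alpha(t)=c/\sqrt t$ for $t\ge1$, where*

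$$c=\frac{\beta\,\pi_{\min}^{3/4}\sqrt{1-\sigma_2(P)}\,R}{4L\sqrt n}.$$

*Then (1.1) holds with $\kappa=3$ for every $T\ge1$, every node $i$, and every $x^\star\in\mathcal X$ with $\|x^\star\|\le R$.*

*Proof.* We may assume $\bar f(x^\star)\le\bar f(0)$, since otherwise replacing $x^\star$ by $0$ strengthens the claim. Take $u=x^\star$ in Lemma 1. The term $t=0$ on its left is non-negative and can be dropped. With $A=\sum_{t=1}^Ta_t$, convexity and Lemma 2 give

$$T\big(\bar f(\hat x_i(T))-\bar f(x^\star)\big)\le\frac{\beta R^2}{2n\alpha(T)}+H\big(a_0+(1+\sqrt{n-1})A\big).\tag{4.3}$$

Put $B=LR/(\sqrt{n\gamma}\,\pi_{\min}^{3/4})$. Direct substitution shows that

$$\frac{\beta R^2}{2nc}=2B,\qquad Hc=\frac{\sqrt{\pi_{\min}}}4\,B .\tag{4.4}$$

Since $s^{-1/2}$ is convex,

$$A\le c\Big(1+\int_{1/2}^Ts^{-1/2}\,ds\Big)\le c\Big(2\sqrt T-\frac25\Big).\tag{4.5}$$

Hence $a_0+(1+\sqrt{n-1})A\le(3+2\sqrt{n-1})\,c\sqrt T\le c\sqrt{13nT}$, by Cauchy–Schwarz. The right side of (4.3) is at most $\big(2+\frac14\sqrt{13n\pi_{\min}}\big)B\sqrt T\le3B\sqrt T$. □

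Inequality (4.3) holds for any positive non-increasing step sizes. In particular, if a horizon $T\ge2$ is fixed in advance, the constant step $\alpha\equiv2c/\sqrt T$ makes each of its two terms at most $B\sqrt T$. With that step, (1.1) holds at time $T$ with $\kappa=2$ on every network.

## 5 Extension

We now return to the step size of Theorem 1 and lower the constant to $2$ on large networks. The first term of (4.3) already equals $2B\sqrt T$, so we must use the negative term in Lemma 1. We keep $A$, $B$ and $x^\star$ as above, and use the Cauchy–Schwarz bound

$$\frac1n\sum_j\|v_j\|\le\frac{\|v\|_M}{\sqrt{nm}} .\tag{5.1}$$

**Lemma 3.** *The sum $S=\sum_{t=0}^T(F(t)-\bar f(x^\star))$ satisfies $S\le\frac32B\sqrt T+3H(A+c)$.*

*Proof.* Let $y_t=0$ for $t\le2$, and $y_t=\beta^{-1}\sum_jm_jx_j(t)$ for $t\ge3$. We will apply Lemma 1 at

$$u=\frac{x^\star+q}2\in\mathcal X,\qquad\text{where}\quad q=\frac1{T+1}\sum_{t=0}^Ty_t .$$

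The norm $\|v^\perp\|_M$ is the distance from $v$ to the constant arrays, so non-expansiveness gives $\|x(t)^\perp\|_M\le a_t\|z(t)^\perp\|_M$. For $t\ge3$, the entries of $x(t)^\perp$ are $x_j(t)-y_t$. Hence (5.1) and Lemma 2 give $\bar f(y_t)\le F(t)+Ha_t$.

For $t\le2$ we have $a_t=c$ and $\|x_j(t)\|\le tcL/m$, so $\bar f(y_t)\le F(t)+tHc$. Summing these bounds and using convexity,

$$(T+1)\big(\bar f(u)-\bar f(x^\star)\big)\le\tfrac12\big(S+H(A+c)\big).\tag{5.2}$$

For $t\ge3$ we have $\delta_t^{-1}=2c(\sqrt{t-1}+\sqrt{t-2})$, so $\sum_{t=3}^T\delta_t^{-1}\le\frac83cT^{3/2}$. By Jensen's inequality and then Cauchy–Schwarz,

$$\sum_{t=1}^{T+1}\delta_t\|x(t)\|_M^2\ge\beta\sum_{t=3}^T\delta_t\|y_t\|^2\ge\frac{3\beta\sqrt T}{8c}\|q\|^2 .\tag{5.3}$$

This also holds for $T\le2$, when $q=0$. Inserting (5.2) and (5.3) into Lemma 1 gives

$$\frac S2\le\frac{\beta\sqrt T}{8nc}\big(\|x^\star+q\|^2-3\|q\|^2\big)+\frac32H(A+c).$$

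Finally, $\|x^\star+q\|^2-3\|q\|^2=\frac32\|x^\star\|^2-\frac12\|x^\star-2q\|^2\le\frac32R^2$, and (4.4) gives the claim. □

Next we sharpen Lemma 2 by looking at the most recent averaging step.

**Lemma 4.** *For all $t\ge1$ and all $i$, we have $\bar f(x_i(t))\le F(t)+(2+\sqrt{n/m})\,Ha_t$.*

*Proof.* Let $e=z(t-1)^\perp$ and $w=Pe$. By (3.1),

$$\|z_i(t)-z_j(t)\|\le\|w_i\|+\|w_j\|+2L/m .$$

Lemma 2, together with Jensen's inequality, (3.2) and (5.1), gives

$$\|w_i\|\le\Big(\frac1{m_i}\sum_{k\sim i}\|e_k\|^2\Big)^{1/2}\le\sqrt{\frac nm}\,\frac L{\gamma m},\qquad \frac1n\sum_j\|w_j\|\le(1-\gamma)\frac L{\gamma m}.$$

Therefore

$$\bar f(x_i(t))-F(t)\le\frac{La_t}n\sum_j\|z_i(t)-z_j(t)\|\le\big(\sqrt{n/m}+1+\gamma\big)Ha_t ,$$

and $\gamma\le1$. □

**Theorem 2.** *In the setting of Theorem 1, suppose that $\pi_{\min}\le1/144$, as is the case whenever $n\ge144$. Then (1.1) holds with $\kappa=2$.*

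*Proof.* Again assume $\bar f(x^\star)\le\bar f(0)$. Convexity and Lemmas 3 and 4 give

$$T\big(\bar f(\hat x_i(T))-\bar f(x^\star)\big)\le\tfrac32B\sqrt T+H\big(3c+(5+\sqrt{n/m})A\big).$$

Let $p=1/\pi_{\min}=\beta/m\ge144$. A connected graph has at least $n-1$ edges, so $\beta\ge3n-2$. Hence $n/m\le(p+2)/3\le(7/12)^2p$. Since also $5\le\frac5{12}\sqrt p$, we get $5+\sqrt{n/m}\le\sqrt p$. By (4.5) and (4.4), the last term above is at most

$$Hc\Big(3+2\sqrt{pT}-\tfrac25\sqrt p\Big)\le2Hc\sqrt{pT}=\tfrac12B\sqrt T .\qquad\square$$

## 6 Conclusion

The convergence of RWDDA follows from one telescoping potential and one contraction. This argument keeps the step size and network dependence of [1], and lowers the constant established there from $15/4$ to $3$. Retaining one more term gives the printed constant $2$ when $\pi_{\min}\le1/144$. For the finitely many remaining graphs, neither [1] nor this paper establishes that constant at the printed step size.
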